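# How Accurate Must Teacher Scores Be to Remove Subliminal Signals?

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-Sanitized Generation (SSG) removes subliminal signals by geometrically averaging a teacher's probabilities over the $k$ equivalent presentations of a response. If the log probabilities are known only to within $\eta$, its total variation error can be of order $\eta$. We study how far any sanitizer can improve on this.

Given a bound on how unevenly equivalent presentations are scored, a change to the acceptance probability lowers the KL guarantee from $2\eta^2$ to $\eta^4/32$, at the price of more proposals. The resulting total variation guarantee is exactly minimax for every fixed dataset size. This holds in the limit of a large unknown support, for sanitizers that sample a vanishing fraction of it and make a limited number of score queries. In that regime, order $\eta^{-4}$ examples can be sanitized, and in the worst case no more.

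We then let the sanitizer know all scores, each between $1/n$ and $1/\sqrt n$, and draw $\lambda n$ samples. As $n\to\infty$ and then $\eta\to0$, the optimal error for one output is $\Theta(\eta^{2r})$ when $\lambda_{r-1}<\lambda<\lambda_r$. The thresholds $\lambda_r$ come from a moment problem on the integers. The first is exactly $(\sqrt k-1)/k$, and $\lambda_r/r\to1$.

## 1 Introduction

A student model can inherit a teacher's traits from data that appear unrelated to those traits (Cloud et al., 2026; Aden-Ali et al., 2026). Anonymous (2026) proposes a defense that does not need to know the trait. Responses are grouped into orbits of equivalent presentations, and a rejection sampler, SSG, replaces the teacher's probabilities by their geometric mean over each orbit. When the teacher state acts by a balanced exponential tilt, the state cancels exactly.

The cancellation uses exact probabilities from the teacher that generated the data. A sanitizer may instead have a quantized copy, a model without the hidden system prompt, or no scorer at all. For log probabilities accurate to within $\eta$, Anonymous (2026, Eq. 14) bounds the KL error of SSG by $2\eta^2$. Errors accumulate across examples, so this protects a dataset of order $\eta^{-2}$ examples.

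A better guarantee is conceivable because the samples still come from the true teacher, and so carry information about the scoring errors. We ask how much of that information a sanitizer can use.

**Contributions.** We identify three regimes, with a lower bound and a matching algorithm in each (Table 1).

1. With a sample budget comparable to that of SSG, first-order error is unavoidable in the worst case.
2. A larger budget permits second-order error. A simple variant of SSG attains the best constant, even against sanitizers that process a whole dataset jointly. The same lower bound shows that uniform rewriting is optimal in this regime when there are no scores.
3. With a budget proportional to the size of the support, the error falls through $\eta^2,\eta^4,\eta^6,\dots$ at sharp thresholds. For $d$ equally scored orbits of size $k$, the first drop occurs at $(\sqrt k-1)d$ samples.

Table 1: Worst-case total variation error for one output from $N$ samples. Here $C$ is the acceptance rate of exact SSG, $\kappa$ bounds the score imbalance within an orbit, and $d$ is the number of supported orbits.

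| Samples | Score access | Error | Result |
|---|---|---|---|
| $1/C\ll N\ll\kappa/C$ | limited queries | $\tanh((1-1/k)\eta)$ | Proposition 6 |
| $\kappa/C\ll N\ll d$ | limited queries | $\sim\eta^2/8$ for even $k$ | Theorems 2 and 3 |
| $N=\lambda n$, $\lambda_{r-1}<\lambda<\lambda_r$ | all scores, each in $[1/n,1/\sqrt n]$ | $\Theta(\eta^{2r})$ | Theorems 7 and 8 |

Section A discusses related work and the origins of our tools.

## 2 Problem Setup

We fix a prompt and omit it from the notation. We write $\mathbb N=\{0,1,2,\dots\}$, and AM and GM for the arithmetic and geometric means of a vector.

### 2.1 Orbits and the corrected distribution

A group of task-preserving transformations partitions a finite response space into orbits. We assume that all orbits have size $k\ge2$, and put $\theta=1/k$. The teacher $P$ is positive on a union of orbits, its support, and zero elsewhere.

Let $A(y)$ and $M(y)$ be the arithmetic and geometric means of $P$ over the orbit of $y$. The corrected distribution is

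$$\widehat P(y)=\frac{M(y)}{C},\qquad C=\sum_yM(y).$$

SSG draws $y\sim P$, accepts it with probability $M(y)/A(y)$, and returns a uniform member of its orbit. Its output has law $\widehat P$. *Uniform rewriting* omits the rejection step and has law $A$.

On its support, every teacher satisfies $P\propto\widehat Pe^{h}$, where $h=\log(P/M)$ averages to zero on each orbit. All teachers below therefore satisfy Assumptions 1 and 2 of Anonymous (2026) on their supports, with reference distribution $\widehat P$.

### 2.2 Approximate scores

A scorer is a fixed function $\widetilde P\ge0$ with the same support as $P$. It is *$\eta$-accurate* if

$$u(y):=\frac{P(y)}{\widetilde P(y)}\in[e^{-\eta},e^{\eta}]\quad\text{on the support}.$$

We write $\widetilde A$ and $\widetilde M$ for its orbit means.

A *sanitizer* is any randomized procedure that draws independent samples from $P$, queries $\widetilde P$, and returns $m$ responses. Its *error* is the total variation distance between the joint law of those responses and $\widehat P^{\otimes m}$. This is the largest change, relative to training on clean data, in the expectation of any $[0,1]$-valued evaluation of any student.

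### 2.3 A two-point benchmark

For $S\ge1$ and $p\in[0,1]$, define

$$p_S=\frac{p}{p+S(1-p)},\qquad \Delta_m(S)=\max_p\,\mathrm{TV}\big(\mathrm{Bin}(m,p),\mathrm{Bin}(m,p_S)\big).$$

**Proposition 1.** *Suppose $Q$ has the same support as $\widehat P$, and $Q/\widehat P$ varies by at most a factor $S$. Then*

$$\mathrm{TV}(Q^{\otimes m},\widehat P^{\otimes m})\le\Delta_m(S),\qquad \mathrm{KL}(\widehat P\|Q)\le\tfrac18(\log S)^2.$$

*Moreover, $\Delta_1(S)=\tanh(\frac14\log S)$ and*

$$1-2e^{-m\Delta_1(S)^2/2}\le\Delta_m(S)\le\tfrac14\sqrt m\log S.\tag{1}$$

The value of $S$ that matters most here is a finite version of the ratio of Specht (1960):

$$S_k(\eta)=\max_{v\in[e^{-\eta},e^\eta]^k}\frac{\mathrm{AM}(v)}{\mathrm{GM}(v)}=\max_{0\le j\le k}\Big(1-\frac jk+\frac jke^{2\eta}\Big)e^{-2\eta j/k}.$$

The second equality holds because $\log(\mathrm{AM}/\mathrm{GM})$ is convex in $\log v$, so its maximum is at a vertex. Hoeffding's lemma and a Taylor expansion give

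$$\log S_k(\eta)\le\frac{\eta^2}2,\qquad \log S_k(\eta)=\frac{2\lfloor k^2/4\rfloor}{k^2}\eta^2+O(\eta^3).\tag{2}$$

## 3 Anchored Sanitization Algorithm

SSG has first-order error even on mild instances. Take two orbits of size two, each with probabilities proportional to $(e^b,e^{-b})$. Scoring errors can move their acceptance probabilities to $1/\cosh(b+\eta)$ and $1/\cosh(b-\eta)$. This distorts their log odds by $2\eta\tanh b+O(\eta^3)$.

The acceptance rule of SSG ignores which presentation the teacher produced. Algorithm 1 uses that information by replacing the denominator $\widetilde A(y)$ with the score of the sampled response.

**Algorithm 1** Anchored SSG

**Require:** a number $\kappa\ge\max_y\widetilde M(y)/\widetilde P(y)$.

1. Draw $y\sim P$ and score its orbit.
2. Accept with probability $\widetilde M(y)/(\kappa\widetilde P(y))$. Otherwise return to step 1.
3. Return a uniform member of the orbit of $y$.

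**Theorem 2.** *With an $\eta$-accurate scorer, Algorithm 1 uses at most $\kappa/C$ proposals in expectation. Its output law $Q$ satisfies*

$$\mathrm{KL}(\widehat P\|Q)\le\frac{\eta^4}{32},$$

*and $m$ independent runs have error at most $\Delta_m(S_k(\eta))\le\sqrt m\,\eta^2/8$.*

The correct weight of an orbit is $\widetilde M\cdot\mathrm{GM}(u)$, and the algorithm gives it weight $\widetilde M\cdot\mathrm{AM}(u)$. These agree to first order, however uneven the teacher is. Section B gives the proofs.

For example, take $\eta=0.05$. The bound $2\eta^2$ and Pinsker's inequality keep the error at most $1/2$ for 100 examples. Theorem 2 does so for 2.56 million.

## 4 When second-order error cannot be improved

Valid responses usually form a sparse, unknown subset of all strings. To model this, call a sanitizer *$(N,d)$-limited* if it works on a space of at least $d^3$ orbits, draws at most $N$ samples, and makes at most $d$ score queries. Its computation is unrestricted.

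Throughout this section, $k$, $m$ and $\eta>0$ are fixed, and $o(1)$ refers to $d\to\infty$. The proofs are in Section C.

### 4.1 The exact minimax error

**Theorem 3.** *Let $N=o(d)$. For every $(N,d)$-limited sanitizer, there are a teacher supported on $d$ orbits and an $\eta$-accurate scorer on which its error is at least*

$$\Delta_m(S_k(\eta))-o(1).$$

*The scorer can be taken to be constant on the support.*

These instances have $\kappa=1$ and $C\ge1/S_k(\eta)$. Consider the class of all instances with a given bound $\kappa$ and with $C\ge C_0$, where $0<C_0\le1/S_k(\eta)$. If $N\to\infty$, Algorithm 1 produces $m$ outputs within $N$ proposals with probability tending to one. If also $N=o(d)$, the minimax error over this class therefore converges to exactly $\Delta_m(S_k(\eta))$.

By (1) and (2), this value is near zero when $m\ll\eta^{-4}$ and near one when $m\gg\eta^{-4}$.

A constant scorer says nothing about the teacher's preferences, so the theorem also covers sanitizers without scores.

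**Corollary 4.** *Consider teachers whose probabilities within each orbit differ by at most a factor $e^{2\eta}$. Uniform rewriting has error at most $\Delta_m(S_k(\eta))$ on all of them. If $N=o(d)$, every $(N,d)$-limited sanitizer that uses no scores has worst-case error at least $\Delta_m(S_k(\eta))-o(1)$.*

Anonymous (2026, Proposition 7) shows that uniform rewriting leaves a second-order residual. In the setting of Corollary 4, no other use of the samples reduces that residual in the worst case.

One might hope to escape the bound by aiming at a state-independent distribution other than $\widehat P$. Before samples begin to collide, this does not help.

**Proposition 5.** *Let $m=1$ and $N=o(\sqrt d)$. Suppose an $(N,d)$-limited sanitizer returns a supported response with probability $1-o(1)$, uniformly over instances. Then there are two teachers with the same corrected distribution, each with an $\eta$-accurate scorer, whose sanitized outputs are at total variation distance at least $\Delta_1(S_k(\eta))-o(1)$.*

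### 4.2 The additional proposals are necessary

**Proposition 6.** *SSG with an $\eta$-accurate scorer has error at most $\Delta_m(e^{4(1-\theta)\eta})$. Conversely, fix $N$ and $\kappa\ge1$. For every $(N,d)$-limited sanitizer, there is an $\eta$-accurate instance with $\max\widetilde M/\widetilde P=\kappa$ and $C=\Theta(\kappa^{1-k})$ on which its error is at least*

$$\Delta_m\big(e^{4(1-\theta)\eta}\big)-O(NC/\kappa)-o(1).$$

*The implicit constants depend only on $k$ and $\eta$.*

As $\kappa$ grows, no constant multiple of the budget $1/C$ improves on the worst-case error of SSG. An improvement requires order $\kappa/C$ samples, which is what Algorithm 1 uses.

## 5 When more samples improve the order

We now give the sanitizer the entire scorer, including its support. Let $\mathcal E_n(\lambda,\eta)$ be the minimax error for one output and at most $\lambda n$ samples. The worst case is over all $\eta$-accurate instances with

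$$1/n\le\widetilde P(y)\le1/\sqrt n\quad\text{on the support}.$$

Thus $\lambda$ is roughly the expected number of appearances of the rarest allowed response. We let $n\to\infty$ through multiples of $k$.

Suppose a response with unknown score ratio $u$ is counted $\mathrm{Poi}(\lambda u)$ times. The sanitizer needs a nonnegative function of this count whose mean is close to $u^\theta$. Equivalently, it needs a measure $\nu$ on $\mathbb N$ with

$$\sum_j\nu(j)u^j\approx u^\theta e^{\lambda(u-1)}=\mathbb E\,u^{\theta+\mathrm{Poi}(\lambda)}\qquad(u\approx1).$$

An integer-valued variable must therefore imitate a Poisson variable shifted off the integers. Put $\lambda_0=0$ and, for $r\ge1$,

$$\lambda_r=\inf\{\lambda:\text{some law on }\mathbb N\text{ has the same first }2r\text{ moments as }\theta+\mathrm{Poi}(\lambda)\}.$$

**Theorem 7.** *Fix $k\ge2$, $r\ge1$ and $\lambda>0$. There are constants $c_1,c_2>0$ such that the following hold for all sufficiently small $\eta$.*

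*(a) If $\lambda>\lambda_{r-1}$, then $\limsup_n\mathcal E_n(\lambda,\eta)\le c_1\eta^{2r}$.*

*(b) If $\lambda<\lambda_r$, then $\liminf_n\mathcal E_n(\lambda,\eta)\ge c_2\eta^{2r}$. This holds even for the constant scorer $1/n$ on $n$ responses.*

**Theorem 8.** *For every $k\ge2$, the thresholds are finite and strictly increasing, and*

$$\lambda_1=\frac{\sqrt k-1}{k}.$$

*For all sufficiently large $r$, depending on $k$, we have $|\lambda_r-r|\le10\sqrt{r\log r}$.*

Sections D–F prove these theorems. Every positive even exponent occurs, and no other exponent occurs away from the thresholds. For large $\lambda$, the exponent is $(2+o(1))\lambda$.

In particular, second-order error survives unlimited score queries. For $d$ equally scored pairs of responses, the optimal error remains of order $\eta^2$ below $(\sqrt2-1)d$ samples and is of order $\eta^4$ just above that number.

## 6 Discussion

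For long responses, sampling a constant fraction of the support is out of reach. Our results then give a simple answer. Samples can cancel scoring errors to first order but no further, so sanitizing $m$ examples requires score accuracy of order $m^{-1/4}$ in the worst case.

The lower bounds allow errors to vary freely between responses. Known structure in the errors could permit better results. We have not determined the error at $\lambda=\lambda_r$, or the analogue of Theorem 7 for many outputs or an unknown support. The results are theoretical, and we have not tested Algorithm 1 on language models.

## A Additional Related Work

**Transforming an unknown distribution.** Sanitizers are related to Bernoulli factories (Keane & O'Brien, 1994) and sampling correctors (Canonne et al., 2018). Yan et al. (2027) sample exactly from an integer power of an unknown distribution at the cost of observing a collision. Their lower bound, like ours, uses the fact that a sampler cannot give negative weight to a history. They treat exact samplers without scores. We treat approximate samplers with scores, and our exponent $1/k$ is fractional.

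**Debiasing.** The cancellation in Theorem 2 is a form of Neyman orthogonality (Chernozhukov et al., 2018). Balakrishnan et al. (2023) show that first-order corrections are optimal for estimating several functionals from a pilot estimate with no known structure. Theorem 3 is a sampling result in that spirit, with an exact constant.

Poisson counts and moment matching are standard in estimation on large alphabets (Wu & Yang, 2016). An estimator may use signed weights, which can match any number of moments at any $\lambda>0$. Our thresholds arise because sampling weights must be nonnegative.

**Tools.** The two-point reduction in Proposition 1 is known from the analysis of bounded-range mechanisms (Dong et al., 2020), and its KL bound is in Anonymous (2026, Theorem 11). The auxiliary gamma variable in Lemma 9 is a standard device (James et al., 2009). The description of extreme polynomials and the duality in Lemma 11 are classical (Karlin & Studden, 1966; Infusino et al., 2017). The condition for two moments is due to Yamada (1961).

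## B Proof of the second-order guarantee

*Proof of Proposition 1.* Let $R=Q/\widehat P$ take values in $[b,bS]$. For independent $Y_i\sim\widehat P$, the distance is

$$\mathbb E\Big(1-\prod_{i=1}^mR(Y_i)\Big)_+.$$

The integrand is convex in each factor. The expectation can therefore only increase when each factor is replaced by a variable on $\{b,bS\}$ with mean one. If that variable equals $b$ with probability $p$, it is the likelihood ratio of $\mathrm{Ber}(p_S)$ to $\mathrm{Ber}(p)$. This proves the total variation bound.

Hoeffding's lemma gives $0=\log\mathbb ER\le\mathbb E\log R+(\log S)^2/8$, which is the KL bound. Applying it to the Bernoulli pair and using Pinsker's inequality gives the upper bound in (1).

Finally, $p-p_S$ is largest at $p=\sqrt S/(1+\sqrt S)$, where it equals $\tanh(\frac14\log S)$. Thresholding the sample mean at $(p+p_S)/2$ and using Hoeffding's inequality gives the lower bound in (1). □

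*Proof of Theorem 2.* Let $z$ lie in a supported orbit $\mathcal O$, and let $u_{\mathcal O}$ be the vector of ratios on that orbit. Since $M(z)=\widetilde M(z)\,\mathrm{GM}(u_{\mathcal O})$, one attempt returns $z$ with probability

$$\frac1k\sum_{y\in\mathcal O}P(y)\frac{\widetilde M(y)}{\kappa\widetilde P(y)}=\frac{M(z)}{\kappa}\cdot\frac{\mathrm{AM}(u_{\mathcal O})}{\mathrm{GM}(u_{\mathcal O})}.$$

The last factor lies in $[1,S_k(\eta)]$. An attempt therefore succeeds with probability at least $C/\kappa$, and $Q/\widehat P$ varies by at most a factor $S_k(\eta)$. Apply Proposition 1 and (2). □

## C Proofs of the lower bounds for limited sanitizers

### C.1 Random teachers

Fix a finitely supported prior $\mu$ on $(0,\infty)^k$. Given a support of $d$ orbits, draw $w_1,\dots,w_d$ independently from $\mu$. The teacher gives response $i$ of orbit $j$ probability $w_{ji}/Z$, where $Z=\sum_{j,i}w_{ji}$. Our scorers will not depend on the realized weights.

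We may give the sanitizer exactly $N\ge1$ samples at the start. Let $N_{ji}$ be their counts. For the analysis, draw $T$ from the gamma distribution with shape $N$ and rate $Z$, independently of everything else given the teacher.

**Lemma 9.** *Given the support, the samples, the output, and $T=t$, the vectors $w_j$ are independent. The law of $w_j$ is proportional to*

$$\mu(w)\prod_{i=1}^kw_i^{N_{ji}}e^{-tw_i}.$$

*Proof.* The likelihood of the samples and $T$ is

$$Z^{-N}\prod_{j,i}w_{ji}^{N_{ji}}\cdot\frac{Z^Nt^{N-1}e^{-tZ}}{(N-1)!}.$$

The powers of $Z$ cancel, and the rest factors over orbits. Given the support and the samples, the output carries no further information about the weights. □

### C.2 Two types of orbit

Choose the support uniformly at random. Let each orbit be either *plain*, with a fixed weight vector $w^0$, or *marked*, with weights drawn from a finitely supported law $\mu_1$. Suppose all marked vectors have geometric mean $\gamma\,\mathrm{GM}(w^0)$.

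Fix $p\in(0,1)$ and set the prior odds of marked to plain equal to $(1-p)/(\gamma p)$. Let $E_\ell$ be the event that $m$ responses lie in distinct supported orbits, at least $\ell$ of which are plain.

**Lemma 10.** *Let $N=o(d)$. Suppose that, with probability at least $1-\beta$, every sampled orbit $j$ satisfies*

$$\mathbb E_{w\sim\mu_1}\prod_i(w_i/w_i^0)^{N_{ji}}\ge\gamma S.\tag{3}$$

*Averaged over the teacher, $\widehat P^{\otimes m}(E_\ell)$ tends to $\Pr(\mathrm{Bin}(m,p)\ge\ell)$. The output of an $(N,d)$-limited sanitizer lies in $E_\ell$ with average probability at most*

$$\Pr(\mathrm{Bin}(m,p_S)\ge\ell)+\beta+o(1).$$

*Proof.* Under $\widehat P$, orbit $j$ has mass proportional to $\mathrm{GM}(w_j)$. Each mass is $O(1/d)$, and the total plain mass tends to $p$ in probability. This proves the first claim.

Given the samples, the unsampled part of the support is uniformly distributed among the unsampled orbits. Until the sanitizer finds one of these supported orbits, each query or output finds one with probability at most $d/(d^3-2d-m)$. There are at most $d+m$ queries and outputs. Hence, with probability $1-O(1/d)$, every supported output lies in a sampled orbit.

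Next, $\mathbb ET=O(N/d)\to0$. When (3) holds, Lemma 9 shows that each sampled orbit has posterior odds of marked to plain at least $S(1-p)e^{-O(T)}/p$. Distinct sampled orbits are therefore conditionally independently plain, each with probability at most $p_S+O(T)$. Stochastic domination by a binomial variable gives the second claim. □

The two binomial laws have a monotone likelihood ratio, so a suitable $\ell$ attains their total variation distance. With the best $p$, the sanitizer's average error is thus at least

$$\Delta_m(S)-\beta-o(1).\tag{4}$$

### C.3 The three constructions

In each construction we fix $0<\eta'<\eta$. Since $Z/\mathbb EZ\to1$ in probability, the stated scorer is $\eta$-accurate with probability $1-o(1)$. Discarding the other teachers changes an average error by $o(1)$. At the end we let $\eta'\uparrow\eta$ and use the continuity of $S_k$ and $\Delta_m$.

*Proof of Theorem 3.* Let $v\in[e^{-\eta'},e^{\eta'}]^k$ attain $S_k(\eta')$. Take $w^0=e^{-\eta'}(1,\dots,1)$, and let a marked vector be a uniformly random permutation of $v$. Use the scorer $1/\mathbb EZ$ on the support.

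Here $\gamma=e^{\eta'}\mathrm{GM}(v)$. Every ratio $w_i/w_i^0$ is at least one, and a sampled orbit has some $N_{ji}\ge1$. The left side of (3) is therefore at least $e^{\eta'}\mathrm{AM}(v)=\gamma S_k(\eta')$. Apply (4) with $\beta=0$. □

*Proof of Corollary 4.* For these teachers, $A/M\in[1,S_k(\eta)]$, so Proposition 1 gives the upper bound. The teachers in the preceding proof belong to the class, which gives the lower bound. □

*Proof of Proposition 5.* Use the same construction with $w^0=\mathrm{GM}(v)(1,\dots,1)$. Now $\gamma=1$ and $\widehat P$ is uniform on the support. With probability $1-O(N^2/d)$, no orbit is sampled twice, and then (3) holds with $S=S_k(\eta')$. On the teacher $P$, the output is therefore plain with average probability at most $p_S+o(1)$.

Take $\widehat P$ with exact scores as the second teacher. Given the support, its sanitized output is independent of the marks. That output is thus plain with average probability $p-o(1)$. Maximize $p-p_S$. □

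*Proof of Proposition 6.* SSG with scorer $\widetilde P$ has law proportional to $A\widetilde M/\widetilde A$. On an orbit $\mathcal O$, the ratio of this quantity to $M$ is a weighted average of the numbers $u(y)/\mathrm{GM}(u_{\mathcal O})$. Each lies in $[e^{-2(1-\theta)\eta},e^{2(1-\theta)\eta}]$, so Proposition 1 gives the upper bound.

For the lower bound, put $\varepsilon=\kappa^{-k}$ and give every supported orbit the scores $(1,\varepsilon,\dots,\varepsilon)/\mathbb EZ$. Take the plain and marked vectors to be, respectively,

$$(e^{-\eta'},\varepsilon e^{\eta'},\dots,\varepsilon e^{\eta'})\quad\text{and}\quad(e^{\eta'},\varepsilon e^{-\eta'},\dots,\varepsilon e^{-\eta'}).$$

Then $\max\widetilde M/\widetilde P=\kappa$, $C=\Theta(\kappa\varepsilon)$, and $\gamma=e^{2\eta'(2\theta-1)}$. With probability $1-O(N\varepsilon)$, every sample is the first response of its orbit. In that case the left side of (3) is at least $e^{2\eta'}=\gamma e^{4(1-\theta)\eta'}$. Apply (4). □

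## D The moment problem

Let $\mathcal K_D$ be the cone of real polynomials of degree at most $D$ that are nonnegative on $\mathbb N$. For $\lambda\ge0$, write $L_\lambda(f)=\mathbb Ef(\theta+\mathrm{Poi}(\lambda))$. We use two identities:

$$L_{\lambda+t}(f)=\sum_{j\ge0}\frac{e^{-t}t^j}{j!}L_\lambda(f(\cdot+j)),\tag{5}$$

$$L_\lambda(xf)=\theta L_\lambda(f)+\lambda L_\lambda(f(\cdot+1)).\tag{6}$$

Shifts by $j\in\mathbb N$ preserve $\mathcal K_D$. By (5) and continuity, the set of $\lambda$ for which $L_\lambda\ge0$ on $\mathcal K_{2r}$ is an interval $[\lambda_r^*,\infty)$. Clearly $\lambda_0^*=0$, and $\lambda_r^*$ is nondecreasing in $r$. Section F shows, without using the next lemma, that every $\lambda_r^*$ is finite.

**Lemma 11.**

*(i) Every element of $\mathcal K_D$ is a nonnegative combination of elements of $\mathcal K_D$ of the form $\prod_a(x-z_a)$, with distinct $z_a\in\mathbb N$. The empty product is allowed.*

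*(ii) If $\lambda>\lambda_r^*$, some finitely supported law on $\mathbb N$ has the same first $2r+1$ moments as $\theta+\mathrm{Poi}(\lambda)$. Moreover, $\lambda_r=\lambda_r^*$.*

*(iii) We have $\lambda_1=\sqrt\theta-\theta$, and $\lambda_r<\lambda_{r+1}$ for every $r$.*

*Proof.* (i) The cone is closed, finite-dimensional, and contains no line, so it is generated by its extreme rays. Suppose a nonzero $\Pi\in\mathcal K_D$ has fewer distinct zeros in $\mathbb N$ than its degree. Let $V$ be the monic polynomial whose roots are exactly those zeros, each simple. Then $|V|/\Pi$ is bounded on the other points of $\mathbb N$. Thus $\Pi\pm\varepsilon V\in\mathcal K_D$ for small $\varepsilon$, and $\Pi$ is not extreme.

(ii) Consider a product from (i) of degree $2r+1$. It is negative to the left of its smallest zero, so that zero is $0$. Write the product as $xf(x)$. Then $f\ge0$ on the positive integers. Also $f(0)>0$, since $f$ is monic of even degree and all its zeros are positive. Hence $f\in\mathcal K_{2r}$. By (6) and (i), $L_{\lambda_r^*}\ge0$ on $\mathcal K_{2r+1}$.

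Every nonzero element of $\mathcal K_{2r+1}$ is positive on $[j,\infty)$ for large $j$. By (5), $L_\lambda$ is therefore strictly positive on $\mathcal K_{2r+1}\setminus\{0\}$, so it lies in the interior of the dual cone.

The dual cone is the closure of the convex cone generated by evaluations at points of $\mathbb N$. A convex set in finite dimension has the same interior as its closure. Thus $L_\lambda$ is a finite nonnegative combination of evaluations, whose weights sum to $L_\lambda(1)=1$. This gives the required law and shows $\lambda_r\le\lambda_r^*$. Conversely, any law on $\mathbb N$ matching $2r$ moments forces $L_\lambda\ge0$ on $\mathcal K_{2r}$, so $\lambda_r\ge\lambda_r^*$.

(iii) By (i), $\mathcal K_2$ is generated by $1$, $x$, and the products $(x-j)(x-j-1)$ with $j\in\mathbb N$. The functional $L_\lambda$ is positive on the first two. On a product it equals

$$\lambda+(\lambda+\theta-j)(\lambda+\theta-j-1).$$

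For $j=0$ this is $(\lambda+\theta)^2-\theta$. For $j\ge1$, the second term is at least $-1/4$ and is negative only if $\lambda>1-\theta\ge1/2$. Only $j=0$ imposes a constraint, and so $\lambda_1=\sqrt\theta-\theta>0$.

Suppose now that $\lambda_r=\lambda_{r+1}=\lambda$ for some $r\ge1$. There is a nonzero $\Pi\in\mathcal K_{2r}$ with $L_\lambda(\Pi)=0$. Otherwise, compactness of the unit sphere of $\mathcal K_{2r}$ would give positivity slightly below $\lambda_r$.

For every real $a$, the polynomial $(x-a)^2\Pi$ lies in $\mathcal K_{2r+2}$. Hence $L_\lambda(x^2\Pi)-2aL_\lambda(x\Pi)\ge0$ for all $a$, which forces $L_\lambda(x\Pi)=0$. By (6), $L_\lambda(\Pi(\cdot+1))=0$. Repeating the argument gives $L_\lambda(\Pi(\cdot+j))=0$ for every $j\in\mathbb N$. This is impossible, since $\Pi$ is eventually positive. □

## E Proof of Theorem 7

### E.1 Upper bound

Choose $\lambda'\in(\lambda_{r-1},\lambda)$. By Lemma 11, a finitely supported law $\nu$ on $\mathbb N$ matches the first $2r-1$ moments of $\theta+\mathrm{Poi}(\lambda')$. Define the bounded nonnegative function

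$$\omega(j)=\frac{\nu(j)}{\Pr(\mathrm{Poi}(\lambda')=j)}.$$

Draw $\mathrm{Poi}(\lambda'n)$ teacher samples. This exceeds the budget with probability $o(1)$, in which case return anything. Retain each sample $y$ with probability $1/(n\widetilde P(y))$. The retained counts $N_y$ are independent, with laws $\mathrm{Poi}(\lambda'u(y))$.

Select an orbit with probability proportional to

$$W_{\mathcal O}=\widetilde M(\mathcal O)\prod_{y\in\mathcal O}\omega(N_y),$$

where $\widetilde M(\mathcal O)$ is the common value of $\widetilde M$ on the orbit, and return a uniform member. If $W=\sum_{\mathcal O}W_{\mathcal O}$ is zero, return anything.

The moment generating functions of $\nu$ and $\theta+\mathrm{Poi}(\lambda')$ agree through order $2r-1$ at zero. Evaluating them at $\log u$, for $u=u(y)$, gives

$$\mathbb E\omega(N_y)=e^{-\lambda'(u-1)}\sum_j\nu(j)u^j=u^\theta\big(1+O(\eta^{2r})\big).$$

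Thus $\mathbb EW_{\mathcal O}=M(\mathcal O)(1+O(\eta^{2r}))$. The probabilities $\mathbb EW_{\mathcal O}/\mathbb EW$ are therefore within total variation distance $O(\eta^{2r})$ of the orbit masses of $\widehat P$.

It remains to control the random normalization. Within an orbit, $\min P/\max P\ge e^{-2\eta}n^{-1/2}$. Hence

$$M\ge(\max P)^\theta(\min P)^{1-\theta}\ge A\,(e^{-2\eta}n^{-1/2})^{1-\theta}.$$

Summing gives $C\ge(e^{-2\eta}n^{-1/2})^{1-\theta}$. Since $M\le e^\eta n^{-1/2}$, every orbit has $\widehat P$-mass $O(n^{-\theta/2})$.

The weights are independent and satisfy $W_{\mathcal O}=O(\mathbb EW_{\mathcal O})$. It follows that $\mathrm{Var}(W)/(\mathbb EW)^2=O(n^{-\theta/2})$. Therefore $\Pr(W=0)\to0$, and

$$\sum_{\mathcal O}\Big|\mathbb E\Big[\frac{W_{\mathcal O}}W;W>0\Big]-\frac{\mathbb EW_{\mathcal O}}{\mathbb EW}\Big|\le\mathbb E\Big|1-\frac W{\mathbb EW}\Big|\to0.$$

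This proves part (a). □

### E.2 Lower bound

Let $\lambda<\lambda_r$. By Lemma 11, some $\Pi(x)=\prod_{a=1}^D(x-z_a)\in\mathcal K_{2r}$ has $L_\lambda(\Pi)<0$. Put $h=\eta/D$ and

$$\Pi_h(x)=\prod_{a=1}^D\frac{e^{hx}-e^{hz_a}}h=\sum_{i=0}^Db_ie^{ihx}.$$

This function has the same sign as $\Pi$, so it is nonnegative on $\mathbb N$. Its coefficients are $O(\eta^{-D})$.

Use the random teacher of Section C.1 on a known support of $d=n/k$ orbits, with $N=\lfloor\lambda n\rfloor$. Take

$$w_j=(e^{hI_j},1,\dots,1),\qquad I_j\text{ uniform on }\{0,\dots,D\}.$$

Since $n\le Z\le e^\eta n$, the constant scorer $1/n$ is $\eta$-accurate. Define

$$\psi(t,i)=b_i\exp(te^{hi})\,\mathbf 1\{t\le2\lambda\}.$$

Then $\sup|\psi|=O(\eta^{-D})$.

Under the conditioning of Lemma 9, the law of $I_j$ is proportional to $e^{ihN_{j1}}\exp(-te^{hi})$. The conditional mean of $\psi(T,I_j)$ is therefore a nonnegative multiple of $\Pi_h(N_{j1})\ge0$. If $J$ is the orbit returned by the sanitizer, then

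$$\mathbb E\psi(T,I_J)\ge0,\tag{7}$$

where an unsupported output is assigned the value zero.

Now let $J'$ be the orbit of a draw from $\widehat P$, which gives orbit $j$ mass proportional to $e^{\theta hI_j}$. As $n\to\infty$, $T$ converges in probability to a constant $t_0\in[\lambda e^{-\eta},\lambda]$. The law of large numbers gives

$$\mathbb E\psi(T,I_{J'})\longrightarrow\frac{\sum_ib_ie^{\theta hi}\exp(t_0e^{hi})}{\sum_ie^{\theta hi}}=\frac{e^{t_0}L_{t_0}(\Pi_h)}{\sum_ie^{\theta hi}}.\tag{8}$$

The equality follows by expanding $\exp(t_0e^{hi})$ as a power series. As $\eta\to0$, dominated convergence shows that the right side tends to $e^\lambda L_\lambda(\Pi)/(D+1)<0$.

Given the teacher, $T$ is independent of $J$ and $J'$. The expectations in (7) and (8) therefore differ by at most $2\sup|\psi|$ times the sanitizer's worst-case error. For small $\eta$ and then large $n$, they differ by at least a positive constant independent of $\eta$. The error is thus at least $c\eta^D\ge c\eta^{2r}$. This proves part (b). □

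## F Growth of the thresholds

We finish Theorem 8 by showing that $|\lambda_r^*-r|\le10\sqrt{r\log r}$ for large $r$. Implicit constants depend only on $k$.

For $\Lambda\ge1$ and $Y\sim\mathrm{Poi}(\Lambda)$, write $\|f\|^2=\mathbb Ef(Y)^2$. The Charlier polynomials $q_j$ are defined by

$$\sum_{j\ge0}q_j(x)\frac{z^j}{j!}=e^{-z}(1+z/\Lambda)^x.\tag{9}$$

They are orthogonal, with $\|q_j\|^2=j!/\Lambda^j$, and they satisfy $q_j(x+1)-q_j(x)=(j/\Lambda)q_{j-1}(x)$. Consequently, every polynomial $f$ of degree at most $D$ satisfies

$$\|f(\cdot+1)-f\|\le\sqrt{D/\Lambda}\,\|f\|,\qquad\|xf\|\le3(\Lambda+D)\|f\|.\tag{10}$$

The first inequality follows by expanding $f$ in the $q_j$. The second follows from the first and the identity

$$\|xf\|^2=\Lambda^2\|f(\cdot+2)\|^2+\Lambda\|f(\cdot+1)\|^2.$$

We also use the Poisson tail bound $\Pr(|Y-\Lambda|\ge a)\le2\exp\big(-a^2/(2(\Lambda+a))\big)$.

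### F.1 Below the threshold

Take $\Lambda=\lambda=r-10\sqrt{r\log r}$ and

$$f=\sum_{j<r}\frac{(-\lambda)^j}{j!}q_j.$$

Since $q_j(0)=(-1)^j$, we have $f(0)=e^\lambda\Pr(Y<r)\ge e^\lambda/2$.

For each integer $x\ge1$, the series (9) is entire in $z$ and vanishes at $z=-\lambda$. At such $x$, the value $f(x)$ is minus the tail of that series. By (10),

$$\|xf\|\le\sum_{j\ge r}6j\sqrt{\lambda^j/j!}=6e^{\lambda/2}\sum_{j\ge r}j\sqrt{\Pr(Y=j)}=o(e^{\lambda/2}).$$

The last step uses the tail bound, which gives $\Pr(Y=j)\le2r^{-50j/r}$ for $j\ge r$.

The polynomial $\Pi(x)=x(x-1)f(x-\theta)^2$ belongs to $\mathcal K_{2r}$. Since $\theta\le1/2$, we have $(l+\theta)(l+\theta-1)\le l^2$. Separating the term $Y=0$ gives

$$L_\lambda(\Pi)\le-\theta(1-\theta)e^{-\lambda}f(0)^2+\|xf\|^2<0$$

for large $r$. Hence $\lambda_r^*>\lambda$.

### F.2 Above the threshold

Take $\lambda=r+10\sqrt{r\log r}$, and this time put $\Lambda=2\lambda$. The tail bound gives $\delta:=\Pr(Y\le2r)\le2r^{-80}$ for large $r$.

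Let $\Pi\in\mathcal K_{2r}$ be nonzero. Put $f(x)=\Pi(x/2)$ and normalize so that $\|f\|=1$. We show that $L_\lambda(\Pi)>0$.

**Step 1: the unshifted Poisson mean is not too small.** Let $v_l=\sqrt{\Pr(Y=l)}\,f(l)$. By (10), $|v_l|=O(\Lambda/(l+1))$ and

$$1-\sqrt{r/\lambda}\le\mathbb E[f(Y)f(Y+1)]=\sum_{l\ge0}\sqrt{\frac{l+1}{\Lambda}}\,v_lv_{l+1}.$$

The left side is at least $r^{-1/2}$ for large $r$. Each term on the right has one odd and one even index. Bounding the factor with the odd index gives

$$\sum_{j\ge0}\frac{|v_{2j}|}{\sqrt{2j+1}}\ge\frac cr$$

for a constant $c>0$. Since $(2j)!\ge4^j(j!)^2/(2j+1)$ and $\Pi(j)\ge0$, it follows that

$$\sum_{j\ge0}\frac{e^{-\lambda}\lambda^j}{j!}\Pi(j)\ge\frac cr.\tag{11}$$

**Step 2: a bound near the imaginary axis.** Let $0\le\mathrm{Re}\,x\le1/2$ and $y=\mathrm{Im}\,x$. For $|z|<\Lambda$, the number $1+z/\Lambda$ has modulus at most $2$ and argument at most $\pi/2$ in absolute value. Cauchy's estimate in (9), on the circle $|z|=j$, gives

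$$|q_j(2x)|\le2\,j!\,(e/j)^je^{\pi|y|}=O\big(\sqrt r\,e^{\pi|y|}\big)\qquad(1\le j\le2r).$$

The final bound also holds for $q_0=1$. By Cauchy–Schwarz in the orthogonal expansion of $f$,

$$|\Pi(x)|\le\Big(\sum_{j\le2r}\frac{\Lambda^j}{j!}|q_j(2x)|^2\Big)^{1/2}=O\big(e^\lambda\sqrt{r\delta}\,e^{\pi|y|}\big).\tag{12}$$

**Step 3: shifting the lattice.** Define

$$g(x)=\frac{e^{-\lambda}\lambda^{x-\theta}\Pi(x)}{\Gamma(x+1-\theta)},\qquad H(x)=\pi\cot\pi(x-\theta)-\pi\cot\pi x.$$

The function $g$ is entire, and $\sum_{l\ge0}g(l+\theta)=L_\lambda(\Pi)$. The function $H$ has residue $1$ on $\mathbb Z+\theta$ and residue $-1$ on $\mathbb Z$. At a fixed positive distance from these poles, $|H(x)|=O(e^{-2\pi|y|})$.

On the line $\mathrm{Re}\,x=J+\theta/2$, with $J\in\mathbb N$, Stirling's formula and the recurrence for $\Gamma$ give

$$|\Gamma(x+1-\theta)|^{-1}=O\Big(e^{\pi|y|/2}\prod_{0\le i<J}(i+3/4)^{-1}\Big).$$

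The integral of $gH$ over this line therefore tends to zero as $J\to\infty$. For each fixed $J$, the integrand also decays exponentially in $|y|$ throughout the strip $\theta/2\le\mathrm{Re}\,x\le J+\theta/2$. The residue theorem and (12) now give

$$\Big|L_\lambda(\Pi)-\sum_{j\ge1}g(j)\Big|\le\frac1{2\pi}\int_{\mathbb R}\big|(gH)(\theta/2+iy)\big|\,dy=O\big(\sqrt{r\delta}\big).$$

Here the three exponential factors combine to $e^{\pi|y|}e^{\pi|y|/2}e^{-2\pi|y|}=e^{-\pi|y|/2}$.

For $j\ge1$ we have $\Gamma(j+1-\theta)\le j!$. Using (11), and (12) at $x=0$,

$$\sum_{j\ge1}g(j)\ge\lambda^{-\theta}\Big(\frac cr-O\big(\sqrt{r\delta}\big)\Big)=\Omega(r^{-3/2}).$$

Since $\delta\le2r^{-80}$, we conclude that $L_\lambda(\Pi)>0$ for all large $r$, uniformly in $\Pi$. Hence $\lambda_r^*\le\lambda$. Together with Lemma 11, this proves Theorem 8. □
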